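# Matrix Exponential Learning Without the Exponential: Random Complex Stepsizes for Monotone Stochastic Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider monotone stochastic variational inequalities over $n\times n$ positive semidefinite matrices of unit trace. When the samples have bounded second moment in the spectral norm, entropic mirror descent reduces the expected weak gap at the rate $\sqrt{\log n/T}$, but it stores and exponentiates an $n\times n$ matrix at every iteration. We replace the exponential by vectors that follow Oja's rule with a random *complex* stepsize. There are three results.

(i) For any Hermitian sequence fixed in advance, a single vector satisfies, in expectation, the regret bound of matrix exponential weights with the optimal leading constant. It needs one matrix–vector product per round and $O(n)$ memory.

(ii) For monotone mappings whose samples are also Lipschitz in mean, from the trace norm to the spectral norm, a single-loop method reaches expected weak gap $\epsilon$ with $O(\epsilon^{-2}\log n)$ samples and $O(\epsilon^{-4}\log^2 n)$ products of a sample with a vector. The mapping may be nonlinear. With more vectors, the method applies to every continuous monotone mapping.

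(iii) In dimension of order $\epsilon^{-4}$ or more, every method that accesses the samples only through such products needs $\Omega(\epsilon^{-4})$ of them on the Lipschitz class.

## I. Introduction

Equilibrium problems in wireless communication, quantum games and semidefinite optimization often have a density matrix as their variable. Let $\mathbb H_n$ be the space of $n\times n$ Hermitian matrices, $n\ge2$, and let
$$\mathcal X=\{X\in\mathbb H_n: X\succeq0,\ \operatorname{tr}X=1\}.$$
Given $F(X)=\mathbb E[\Phi(X,\xi)]$ with $\Phi(X,\xi)\in\mathbb H_n$, the stochastic variational inequality (SVI) asks for $X^*\in\mathcal X$ such that
$$\operatorname{tr}\big(F(X^*)(X-X^*)\big)\ge0\quad\text{for all }X\in\mathcal X.\tag{1}$$

Majlesinasab, Yousefian and Feizollahi [1] sought a method for (1) that requires only monotonicity and solves no semidefinite subproblem. Their averaged mirror descent method attains the rate $\sqrt{\log n/T}$ in a single loop. Its update, however, is a matrix exponential. This is normally computed by an eigendecomposition, just like the projection it replaces. We ask whether the rate can be kept when each sample is only multiplied by some vectors and then discarded.

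### A. Motivating Example

A multi-antenna transmitter facing a random channel $H$ chooses its covariance $X\in\mathcal X$ to maximize $\mathbb E\log\det(I+HXH^\dagger)$. This is a monotone instance of (1) with
$$\Phi(X,H)=-H^\dagger(I+HXH^\dagger)^{-1}H.$$
The sample has norm at most $\|H\|_2^2$ and Lipschitz constant at most $\|H\|_2^4$. In matrix exponential learning [1], [2], the receiver returns all $n^2$ entries of the sample, and the transmitter exponentiates their running sum. A product $\Phi(X,H)v$ has only $n$ entries, and the Woodbury identity makes it cheap when $X$ has low rank.

Games with several transmitters are treated in Remark 2. For such games monotonicity is a separate hypothesis, since it does not follow from concavity of each payoff in the player's own variable.

### B. Existing methods

Table I lists the closest methods. For online problems, the rate is the regret divided by $T$.

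**Table I. Comparison of schemes**

| Reference | Problem | Linear algebra per iteration | Running sum stored | Rate |
|---|---|---|---|---|
| [1], [5] | monotone SVI | $n\times n$ exponential | yes | $O(\sqrt{\log n/T})$ |
| [7], [8] | online linear, adaptive losses | $\tilde O(T^{1/4})$ products with the sum | yes | $\tilde O(1/\sqrt T)$ |
| [7], [12] | linear, i.i.d. losses | one product with the sample | no | $\tilde O(1/\sqrt T)$ |
| Corollary 1 | online linear, any fixed losses | one product with the loss | no | $\sqrt{2(1+\log n)/T}$ |
| Theorem 2(b) | Lipschitz monotone SVI | at most $2T$ products with the sample | no | $O(\sqrt{\log n/T})$ |

**Exponential learning methods:** Matrix exponential weights were developed in [3] and applied to games and SVIs in [1], [2], [5]. Their dependence on $n$ is logarithmic when the samples are measured in the spectral norm.

**Sketching and projection-free methods:** Baes, Bürgisser and Nemirovski [6] sketch the exponential for bilinear problems. Allen-Zhu and Li [7] and Carmon, Duchi, Sidford and Tian [8] give sketches of constant rank. These keep the running sum and perform an inner iteration whose length grows with $T$. Hazan, Kale and Warmuth [9] asked whether the regret of matrix exponential weights can be attained in $O(n^2)$ time per round. Methods based on linear minimization exist for operators with a Fenchel-type representation [10] and for smooth minimax games [11].

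**Oja's rule:** The update of [12] multiplies a vector by $I-\eta A_t$ and normalizes it. Its regret guarantees rely on assumptions such as independence [7] or common eigenvectors [13].

Our contributions are as follows.

*(i) A regret bound for one vector.* Multiplying Oja's stepsize by a random complex number, drawn once, gives a regret bound for arbitrary noncommuting sequences (Theorem 1). This answers the question of [9] for horizon-dependent expected regret against an oblivious adversary. To our knowledge, optimal regret with a bounded number of products per round was not known.

*(ii) A matrix-free method for nonlinear SVIs.* In an SVI the samples depend on the iterates, so Theorem 1 does not apply directly. We evolve many vectors and let each one influence the queries for only a short time. This recovers the rate of [1] (Theorem 2). In the Lipschitz case with dense samples, the work outside the oracle is $O(n^2\log^2n)$ for fixed accuracy and problem constants. The method is intended for $n\gg T$.

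*(iii) A matching lower bound.* In the Lipschitz case, the number of products with individual samples is optimal up to a factor $\log^2 n$ (Theorem 3).

The main borrowed idea is due to Sutter, Berta and Tomamichel [14], who derived a multivariate Golden–Thompson inequality from Hirschman's three-lines lemma; see also [15]. Our stepsize distribution is their interpolation density, here used inside an algorithm. The auxiliary sequence for the noise follows [4] and [1]. The exchange argument in Lemma 4 is modeled on algorithmic stability [17] and propagation of chaos [18].

Section II states the method and Section III analyzes it. Section IV proves the lower bound, and Section V concludes.

**Notation.** We write $\langle A,X\rangle=\operatorname{tr}(AX)$. The spectral, trace and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_1$ and $\|\cdot\|_F$, and $\|\cdot\|$ is the Euclidean norm of a vector. Logarithms are natural, and
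$$h_n=\sum_{j=1}^{n-1}\frac1j\le1+\log n.$$
The mapping $F$ is monotone if $\langle F(X)-F(X'),X-X'\rangle\ge0$ on $\mathcal X$. Its modulus of continuity is
$$\omega(r)=\sup\{\|F(X)-F(X')\|_2: X,X'\in\mathcal X,\ \|X-X'\|_1\le r\}.$$

## II. Algorithm outline

Let $\tau$ have the logistic density
$$\beta(s)=\frac{\pi}{2(\cosh\pi s+1)},\qquad s\in\mathbb R,$$
and put $z=(1+\mathrm i\tau)/2$. Since $\mathbb E\tau^2=1/3$ and $\mathbb E\tau^4=7/15$,
$$\mathbb E|z|^2=\tfrac13,\qquad \operatorname{Var}(|z|^2)=\tfrac1{45}.\tag{2}$$

**Definition 1 (Particle).** A *seed* is a pair $(z,\psi_0)$, where $z$ is as above and $\psi_0$ is independent of $z$ and uniform on the unit sphere of $\mathbb C^n$. The *particle* with this seed and stepsize $\eta>0$, driven by $A_0,A_1,\ldots\in\mathbb H_n$, is the sequence
$$\psi_{t+1}=\frac{(I-z\eta A_t)\psi_t}{\|(I-z\eta A_t)\psi_t\|}.\tag{3}$$

The same $z$ is used at every step. Almost surely $z$ is not real, so $I-z\eta A_t$ is invertible and (3) is well defined.

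Algorithm 1 divides its particles into groups of size $k$. Each group forms the query point for $m$ consecutive iterations and is then dropped. The groups that are still waiting are updated with every sample, but do not affect the queries.

> **Algorithm 1: Complex-stepsize particle method**
>
> **Initialization:** Choose positive integers $T,k,m$ and a stepsize $\eta>0$. Draw independent seeds $(z_j,\psi_0^j)$ for $\lceil T/m\rceil$ groups $J_0,J_1,\ldots$ of $k$ particles each.
>
> **For** $t=0,\ldots,T-1$:
> 1. Set $s=\lfloor t/m\rfloor$ and $X_t=\frac1k\sum_{j\in J_s}\psi_t^j(\psi_t^j)^\dagger$, in factored form.
> 2. Draw $\xi_t$ and let $\Phi_t=\Phi(X_t,\xi_t)$.
> 3. For every $j\in J_s\cup J_{s+1}\cup\cdots$, obtain the product $\Phi_t\psi_t^j$ and apply (3) with $z=z_j$ and $A_t=\Phi_t$.
>
> **Return** $\overline X_T=\frac1T\sum_{t<T}X_t$.

The products in step 3 form a single block product. The output is written out term by term and is never read by the algorithm.

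**Assumption 1.**

(a) $F$ is monotone and continuous on $\mathcal X$.

(b) $\mathbb E\|\Phi(X,\xi)\|_2^2\le C^2$ for all $X\in\mathcal X$.

(c) The $\xi_t$ are independent copies of $\xi$, independent of the seeds.

**Assumption 2.** With the same constant $C$, enlarged if necessary,
$$\mathbb E\|\Phi(X,\xi)-\Phi(X',\xi)\|_2\le C\|X-X'\|_1\quad\text{for all }X,X'\in\mathcal X.$$

For additive noise, Assumption 2 says only that $F$ is Lipschitz.

## III. Convergence analysis

We measure accuracy as in [1].

**Definition 2 (Weak gap).** For $X\in\mathcal X$, let $G(X)=\sup_{U\in\mathcal X}\langle F(U),X-U\rangle$.

Under Assumption 1(a), $G$ is nonnegative and vanishes exactly at the solutions of (1). We begin with the inequality that determines the choice of $\beta$.

**Lemma 1.** Let $f$ be a complex polynomial with $f(0)=1$. Suppose that $\log|f(\mathrm is)|^2\le\kappa s^2$ for all real $s$, where $\kappa\ge0$. Then
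$$2\operatorname{Re}f'(0)\le\tfrac23\kappa+\mathbb E\log|f(1+\mathrm i\tau)|^2.$$

*Proof.* Hirschman's lemma [16] states, in particular for nonzero polynomials, that for $0<x<1$,
$$\log|f(x)|^2\le\frac{\sin\pi x}{2}\int_{\mathbb R}\left[\frac{\log|f(\mathrm is)|^2}{\cosh\pi s-\cos\pi x}+\frac{\log|f(1+\mathrm is)|^2}{\cosh\pi s+\cos\pi x}\right]ds.$$
Divide by $x$ and let $x\downarrow0$. The left side tends to $2\operatorname{Re}f'(0)$. For every $x$, the first term on the right contributes at most
$$\frac\pi2\int_{\mathbb R}\frac{\kappa s^2\,ds}{\cosh\pi s-1}=\frac{2\kappa}{\pi^2}\int_{\mathbb R}\frac{u^2\,du}{\sinh^2u}=\frac{2\kappa}3.$$
The function $\log|f(1+\mathrm is)|$ is integrable against $1/\cosh\pi s$. By dominated convergence, the second term tends to $\int\beta(s)\log|f(1+\mathrm is)|^2ds$. ∎

**Theorem 1.** Let $A_0,\ldots,A_{T-1}\in\mathbb H_n$ be deterministic and let $\eta>0$. The particle (3) satisfies
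$$\mathbb E\sum_{t<T}\psi_t^\dagger A_t\psi_t-\lambda_{\min}\Big(\sum_{t<T}A_t\Big)\le\frac{h_n}{\eta}+\frac\eta2\sum_{t<T}\|A_t\|_2^2.\tag{4}$$

*Proof.* Let $S=\sum_t\|A_t\|_2^2$. Let $v$ be a unit eigenvector of $\sum_tA_t$ for its least eigenvalue $\lambda$. Define
$$M(w)=\Big(I-\frac{w\eta}2A_{T-1}\Big)\cdots\Big(I-\frac{w\eta}2A_0\Big),\qquad f(w)=v^\dagger M(w)v.$$
Then $f(0)=1$ and $2f'(0)=-\eta\lambda$. Since each $A_t$ is Hermitian,
$$\log|f(\mathrm is)|^2\le\sum_t\log\Big(1+\frac{s^2\eta^2}{4}\|A_t\|_2^2\Big)\le\frac{\eta^2S}{4}s^2.$$
Write $M=M(1+\mathrm i\tau)$. Lemma 1 gives
$$-\eta\lambda\le\frac{\eta^2S}6+\mathbb E\log\|M\|_2^2.\tag{5}$$

Let $u$ be a leading right singular vector of $M$, so that $\|M\psi_0\|^2\ge\|M\|_2^2|u^\dagger\psi_0|^2$. Given $\tau$, the variable $|u^\dagger\psi_0|^2$ has the $\mathrm{Beta}(1,n-1)$ distribution, whose logarithm has mean $-h_n$. Hence
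$$\mathbb E\log\|M\|_2^2\le h_n+\mathbb E\log\|M\psi_0\|^2.\tag{6}$$

Finally, $\|M\psi_0\|$ is the product of the denominators in (3). Using $z+\bar z=1$,
$$\begin{aligned}\log\|M\psi_0\|^2&=\sum_t\log\big(1-\eta\psi_t^\dagger A_t\psi_t+|z|^2\eta^2\|A_t\psi_t\|^2\big)\\&\le-\eta\sum_t\psi_t^\dagger A_t\psi_t+|z|^2\eta^2S.\end{aligned}$$
Take expectations and use (2), (5) and (6). The coefficients of $\eta^2S$ add up to $\frac16+\frac13=\frac12$. Dividing by $\eta$ gives (4). ∎

**Corollary 1.** Let the losses $A_t$ be fixed in advance, with $\|A_t\|_2\le1$. A learner who plays $\psi_t$ from (3) with $\eta=\sqrt{2h_n/T}$ has expected regret at most $\sqrt{2Th_n}$ against the best fixed unit vector. Each round uses one product $A_t\psi_t$, $O(n)$ further operations, and $O(n)$ memory.

The leading constant is optimal as $T\to\infty$ and then $n\to\infty$, already for diagonal losses [19, Theorem 3.7]. If the losses are real and a real vector is required, play the normalization of $\operatorname{Re}\psi_t$ with probability $\|\operatorname{Re}\psi_t\|^2$, and that of $\operatorname{Im}\psi_t$ otherwise. The expected loss is unchanged. The Appendix extends Theorem 1 to subspaces.

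We now return to Algorithm 1. Write $\rho_t^j=\psi_t^j(\psi_t^j)^\dagger$. For the analysis, add a particle with index $0$ and an independent seed. It is driven by $\Phi_0,\Phi_1,\ldots$ but never enters a query. Let $Y_t\in\mathcal X$ be the average of $\rho_t^0$ over its seed alone, and set
$$\delta_t=\mathbb E\langle F(X_t),X_t-Y_t\rangle.$$

**Lemma 2.** Under Assumption 1,
$$\mathbb E\,G(\overline X_T)\le\frac{3h_n}{\eta T}+\frac{3\eta C^2}2+\frac1T\sum_{t<T}\delta_t.$$

*Proof.* Let $Z_t=\Phi_t-F(X_t)$, and let $\mathcal F_t$ be generated by the algorithm's seeds and $\xi_0,\ldots,\xi_{t-1}$. Then $\mathbb E[Z_t\mid\mathcal F_t]=0$ and $\mathbb E\|Z_t\|_2^2\le4C^2$.

The sequence $(\Phi_t)$ does not depend on the seed of particle $0$. Theorem 1 therefore applies to each of its realizations and gives, for all $U\in\mathcal X$,
$$\sum_t\langle\Phi_t,Y_t-U\rangle\le\frac{h_n}\eta+\frac\eta2\sum_t\|\Phi_t\|_2^2.\tag{7}$$
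Define $V_t$ in the same way as $Y_t$, but for a particle driven by $(-Z_t)$ with stepsize $\eta/2$. Then
$$\sum_t\langle Z_t,U-V_t\rangle\le\frac{2h_n}\eta+\frac\eta4\sum_t\|Z_t\|_2^2.\tag{8}$$
By monotonicity,
$$\begin{aligned}\langle F(U),X_t-U\rangle&\le\langle F(X_t),X_t-U\rangle\\&=\langle F(X_t),X_t-Y_t\rangle+\langle\Phi_t,Y_t-U\rangle\\&\quad+\langle Z_t,U-V_t\rangle+\langle Z_t,V_t-Y_t\rangle.\end{aligned}$$
Sum over $t$, insert (7) and (8), and take the supremum over $U$. The last term has mean zero, because $V_t$ and $Y_t$ are $\mathcal F_t$-measurable. Taking expectations and dividing by $T$ proves the claim. ∎

It remains to bound $\delta_t$. The matrix $X_t$ has rank at most $k$, while $Y_t$ may equal $I/n$, so the two need not be close in the trace norm. We use instead that one particle has little influence on the queries. This requires the following lemma, which is proved in the Appendix.

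**Lemma 3.** Fix a nonreal $z=(1+\mathrm i\tau)/2$. For $\rho=\psi\psi^\dagger$ with $\|\psi\|=1$, let $\Theta(\rho,A)$ be the orthogonal projector onto $(I-z\eta A)\psi$. For all rank-one projectors $\rho,\rho'$ and all $A,A'\in\mathbb H_n$,
$$\begin{aligned}\|\Theta(\rho,A)-\Theta(\rho',A')\|_1\le{}&(1+3\eta\|A\|_2)\|\rho-\rho'\|_1+4|z|\eta\|A-A'\|_2\\&+|z|^2\eta^2\big(10\|A\|_2^2+6\|A'\|_2^2\big).\end{aligned}$$

**Lemma 4.** Let Assumption 1 hold.

(a) If $m=1$, then $\delta_t\le\omega(2/k)$.

(b) If Assumption 2 holds and $m=k=\lceil1/(7\eta C)\rceil$, then $\delta_t\le71\eta C^2$.

*Proof.* Fix $t$. Let $t_0=m\lfloor t/m\rfloor$, and label the particles of the current group $1,\ldots,k$. The samples before time $t_0$ do not depend on the seeds of particles $0,1,\ldots,k$. Given those samples, the pairs $(z_j,\rho_{t_0}^j)$, $0\le j\le k$, are therefore i.i.d.

From time $t_0$, run a second copy of the process with the same $z_j$, the same states and the same $\xi_{t_0},\xi_{t_0+1},\ldots$. In this copy, particle $0$ replaces particle $1$ in the queries. Denote its states by $\tilde\rho_u^j$, so that its queries are
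$$\tilde X_u=\frac1k\Big(\tilde\rho_u^0+\sum_{j=2}^k\tilde\rho_u^j\Big).$$
Symmetry within the group gives $\mathbb E\langle F(X_t),X_t\rangle=\mathbb E\langle F(X_t),\rho_t^1\rangle$. Exchanging particles $0$ and $1$ gives
$$\mathbb E\langle F(X_t),Y_t\rangle=\mathbb E\langle F(X_t),\rho_t^0\rangle=\mathbb E\langle F(\tilde X_t),\tilde\rho_t^1\rangle.$$
Subtracting, and using $\|F(X)\|_2\le C$, we obtain
$$\delta_t\le\mathbb E\|F(X_t)-F(\tilde X_t)\|_2+C\,\mathbb E\|\rho_t^1-\tilde\rho_t^1\|_1.\tag{9}$$

(a) Here $t=t_0$. Thus $\rho_t^1=\tilde\rho_t^1$ and $\|X_t-\tilde X_t\|_1\le2/k$, and (9) gives the claim.

(b) Put $a=\eta C$, so that $1/k\le7a$ and $t-t_0\le1/(7a)$. Condition on all seeds and on $\xi_0,\ldots,\xi_{t_0-1}$. Let $d_u^j$ be the conditional mean of $\|\rho_u^j-\tilde\rho_u^j\|_1$, and let
$$D_u=\frac2k+\frac1k\sum_{j=1}^kd_u^j.$$
Then $d_{t_0}^j=0$, and $D_u$ bounds the conditional mean of $\|X_u-\tilde X_u\|_1$. The variable $\xi_u$ is independent of both copies at time $u$. Hence Lemma 3 and the assumptions give
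$$d_{u+1}^j\le(1+3a)d_u^j+4|z_j|aD_u+16|z_j|^2a^2.\tag{10}$$

Let $\Omega$ be the event $\frac1k\sum_{j=1}^k|z_j|^2\le1$. By (2) and Chebyshev's inequality,
$$\mathbb P(\Omega^c)\le\frac1{20k}\le\frac{7a}{20}.$$
On $\Omega$, averaging (10) over $j$ gives $D_{u+1}\le(1+7a)D_u+16a^2$. Consequently, for $t_0\le u\le t$,
$$D_u\le e\Big(14a+\frac{16a}7\Big)\le45a.$$
Inserting this into (10) for $j=1$ gives, on $\Omega$,
$$d_t^1\le\frac{e^{3/7}}7\big(180|z_1|+16|z_1|^2\big)a.$$
By (2), the right side has mean at most $24a$. On $\Omega^c$, we bound both $\|X_t-\tilde X_t\|_1$ and $\|\rho_t^1-\tilde\rho_t^1\|_1$ by $2$. Since $F$ is $C$-Lipschitz, (9) yields
$$\delta_t\le C\Big(45a+24a+4\cdot\frac{7a}{20}\Big)\le71aC.\qquad∎$$

We can now state the rate of Algorithm 1.

**Theorem 2.** Let Assumption 1 hold, and let $\eta=C^{-1}\sqrt{2h_n/T}$.

(a) With $m=1$ and any $k\ge1$, Algorithm 1 uses $kT$ particles and satisfies
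$$\mathbb E\,G(\overline X_T)\le3C\sqrt{\frac{2h_n}T}+\omega(2/k).$$

(b) If Assumption 2 also holds and $m=k=\lceil1/(7\eta C)\rceil$, it uses at most $2T$ particles and satisfies
$$\mathbb E\,G(\overline X_T)\le74C\sqrt{\frac{2h_n}T}.$$

In case (b), expected gap $\epsilon\le C$ is reached with $T=O(C^2\epsilon^{-2}\log n)$ samples, queried at matrices of rank $O(C/\epsilon)$. The method uses at most
$$2T^2=O(C^4\epsilon^{-4}\log^2n)$$
products of a sample with a vector, $O(nT^2)$ further operations, and $O(nT)$ working memory.

*Proof.* For this $\eta$, the first two terms in Lemma 2 add up to $3\eta C^2=3C\sqrt{2h_n/T}$. Lemma 4 bounds the third term. In case (b), the number of particles is $k\lceil T/k\rceil\le T+k-1\le2T$. Each particle costs at most one product and $O(n)$ operations per iteration. ∎

**Remark 1 (Real problems).** For a problem over real symmetric matrices, apply the method to $X\mapsto\Phi(\operatorname{Re}X,\xi)$ and return $\operatorname{Re}\overline X_T$. The assumptions and the gap are preserved. Indeed, $\|\operatorname{Re}\Delta\|_1\le\|\Delta\|_1$, and $\langle A,\Delta\rangle=\langle A,\operatorname{Re}\Delta\rangle$ for real symmetric $A$. The ranks at most double.

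**Remark 2 (Several players).** For a product of $N$ sets of density matrices, each of order at most $n$, put
$$\langle A,X\rangle=\frac1N\sum_i\operatorname{tr}(A_iX_i),\quad\|A\|_2=\max_i\|A_i\|_2,\quad\|X\|_1=\frac1N\sum_i\|X_i\|_1.$$
Let a particle consist of one vector per player, with a common $z$. Averaging Theorem 1 and Lemma 3 over the players gives (7), (8) and (10). The remaining steps are unchanged, so the gap bounds of Theorem 2 hold in this normalization.

## IV. Lower bound

One product per sample suffices in Corollary 1. We now show that an SVI needs many more. Products are a standard measure of complexity for matrix games [20] and linear systems [21]. As in [22], our proof hides a Gaussian matrix from the algorithm.

A *product method* chooses triples $(X,j,v)$ adaptively and receives $\Phi(X,\xi_j)v$. It may be randomized, use any number of samples, and return to old samples. It ends by returning a point of $\mathcal X$.

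**Theorem 3.** There are absolute constants $c,c'>0$ with the following property. Let $0<\epsilon\le cC$ and $n\ge c'(C/\epsilon)^4$. Suppose a product method makes at most $q$ queries and attains $\mathbb E\,G\le\epsilon$ on every instance satisfying Assumptions 1 and 2. Then $q\ge c(C/\epsilon)^4$.

*Proof.* By scaling, take $C=4$. Put $\gamma=10\epsilon$, $\ell=\lceil\gamma^{-2}\rceil$ and $d=10\ell$.

*The instance.* Let $A\in\mathbb H_d$ have independent $N(0,1/d)$ coordinates in an orthonormal basis of the real space $\mathbb H_d$. This is the Gaussian unitary ensemble. Let $\lambda_\ell(A)$ be its $\ell$-th smallest eigenvalue. For large $d$, the semicircle law and the standard tail bound for the norm [23] give
$$\mathbb E\|A\|_2^2\le9,\qquad\mathbb P(\|A\|_2>3)\le e^{-c_0d},\qquad\mathbb E\lambda_\ell(A)\le-1,\tag{11}$$
where $c_0>0$ is absolute. The last inequality holds because the semicircle law puts mass greater than $0.19$ on $[-2,-1]$, while $\ell/d=0.1$.

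For $Q\in\mathbb H_d$ with coordinate vector $p\in\mathbb R^{d^2}$, define
$$\mathcal E(Q)=\frac12\begin{pmatrix}0&p^{\mathsf T}\\p&0\end{pmatrix}.$$
Its extreme eigenvalues are $\pm\|Q\|_F/2$. Hence its adjoint satisfies $\|\mathcal E^*(Y)\|_F\le\|Y\|_1/2$.

Let $X_{11}$ and $X_{22}$ be the first two diagonal blocks of $X$, of orders $d$ and $d^2+1$. These fit when $c'$ is large. With $\xi$ an independent copy of $A$, set
$$\Phi(X,\xi)=\operatorname{diag}\big(\gamma A+\xi+\mathcal E^*(X_{22}),\ -\mathcal E(X_{11}),\ 0\big).$$
For fixed $A$, the mapping $F$ is affine with skew-adjoint linear part, and so is monotone. If $\|A\|_2\le3$ and $\gamma\le1/6$, both assumptions hold with $C=4$.

*The gap.* Skew-adjointness gives
$$G(X)=\gamma\langle A,X_{11}\rangle-\lambda_{\min}(F(X)).$$
The $\ell$-th largest eigenvalue of $\mathcal E^*(X_{22})$ is at most $1/(2\sqrt\ell)\le\gamma/2$. By Weyl's inequality, the first block of $F(X)$ has an eigenvalue at most $\gamma\lambda_\ell(A)+\gamma/2$. The second block has the eigenvalue $-\|X_{11}\|_F/2$. Bounding $\lambda_{\min}(F(X))$ by the average of these two numbers gives
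$$G(X)\ge\gamma\langle A,X_{11}\rangle+\tfrac14\|X_{11}\|_F-\tfrac\gamma2\lambda_\ell(A)-\tfrac\gamma4.\tag{12}$$

*What the method learns.* Fix the internal randomness of the method. Apart from known terms, a query reveals at most $2d$ real linear functionals of one matrix $\gamma A+\xi_j$. Process these one at a time. Orthonormalize each against the earlier functionals of the same sample, and discard dependent ones. By rotational invariance of $\xi_j$, each remaining observation has the form
$$\gamma\langle Q,A\rangle+g.$$
Here $Q$ is determined by the past, $\|Q\|_F=1$, and $g\sim N(0,1/d)$ is independent of $A$ and the past.

The posterior distribution of $A$ therefore remains Gaussian, with a covariance operator $\Sigma\preceq I/d$. One observation changes the posterior mean by a martingale increment with conditional mean squared norm
$$\frac{\gamma^2\|\Sigma Q\|_F^2}{\gamma^2\langle Q,\Sigma Q\rangle+1/d}\le\frac{\gamma^2}d.$$
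There are at most $2dq$ observations. Thus the final posterior mean $\hat A$ satisfies $\mathbb E\|\hat A\|_F^2\le2q\gamma^2$. Jensen's inequality and (11) also give $\mathbb E\|\hat A\|_2^2\le9$.

*Conclusion.* The output $X$ is determined by the observations, so $\mathbb E\langle A,X_{11}\rangle=\mathbb E\langle\hat A,X_{11}\rangle$. The quantity
$$\gamma\langle\hat A,X_{11}\rangle+\tfrac14\|X_{11}\|_F$$
is always at least $-\gamma\|\hat A\|_2$. It is nonnegative unless $\gamma\|\hat A\|_F>1/4$, an event of probability at most $32q\gamma^4$. The Cauchy–Schwarz inequality, (11) and (12) now give
$$\mathbb E\,G(X)\ge\frac\gamma4-12\sqrt{2q}\,\gamma^3.$$
If $q\le\gamma^{-4}/18432$, this is at least $\gamma/8$. The same bound holds after averaging over the internal randomness.

Since $G\le2\gamma\|A\|_2+1$, the event $\|A\|_2>3$ contributes $o(\gamma)$ to this expectation as $\gamma\to0$. For small $\gamma$, some fixed $A$ with $\|A\|_2\le3$ therefore has expected gap greater than $\gamma/10=\epsilon$. Hence $q>\gamma^{-4}/18432$. ∎

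## V. Conclusion

A random complex stepsize gives Oja's rule the expected regret of matrix exponential weights on every fixed sequence. A population of such vectors solves Lipschitz monotone SVIs at the rate of entropic mirror descent, with a number of sample–vector products that is optimal in high dimension up to a factor $\log^2n$.

The guarantees hold in expectation and for a known horizon, and the SVI bounds concern the weak gap. The one-vector bound, unlike that of [8], does not cover adaptive adversaries. Theorem 3 does not apply to models in which a product with a stored sum of samples counts as one operation.

## VI. Appendix

**Proof of Lemma 3.** Let $b=|z|\eta\|A\|_2$ and $\Theta=\Theta(\rho,A)$. Put
$$E_1=-\eta(zA\rho+\bar z\rho A),\qquad E_2=|z|^2\eta^2A\rho A,$$
so that $\|E_1\|_1\le2b$ and $\|E_2\|_1\le b^2$. By definition,
$$(1+\operatorname{tr}E_1+\operatorname{tr}E_2)\Theta=\rho+E_1+E_2.$$
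This rearranges to $\Theta=P(\rho,A)+R$, where
$$P(\rho,A)=\rho+E_1-(\operatorname{tr}E_1)\rho,\qquad R=E_2-(\operatorname{tr}E_2)\Theta-(\operatorname{tr}E_1)(\Theta-\rho).$$
The norm $\|\Theta-\rho\|_1$ is twice the distance from $\psi$ to the complex line through $(I-z\eta A)\psi$, so it is at most $2b$. Thus $\|R\|_1\le6b^2$.

With $K=\tau\eta A/2$, we have
$$P(\rho,A)=\rho-\mathrm i[K,\rho]+\eta\big(\langle A,\rho\rangle\rho-\tfrac12(A\rho+\rho A)\big).$$
Let $\Delta=\rho-\rho'$. The identity
$$\Delta-\mathrm i[K,\Delta]=(I-\mathrm iK)\Delta(I+\mathrm iK)-K\Delta K$$
shows that this matrix has trace norm at most $(1+2\|K\|_2^2)\|\Delta\|_1\le\|\Delta\|_1+4b^2$. The last term of $P$ is $3\eta\|A\|_2$-Lipschitz in $\rho$. Therefore
$$\|P(\rho,A)-P(\rho',A)\|_1\le(1+3\eta\|A\|_2)\|\Delta\|_1+4b^2.$$
Finally, $P$ is affine in $A$ and $|z|\ge1/2$, so
$$\|P(\rho',A)-P(\rho',A')\|_1\le(2|z|+1)\eta\|A-A'\|_2\le4|z|\eta\|A-A'\|_2.$$
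Adding the two remainders proves the lemma. ∎

The proof of Theorem 1 also applies to the complex form of the online principal component problem of [24].

**Proposition 1.** Let $1\le r<n$, and let the $A_t\in\mathbb H_n$ be deterministic. Let $\Psi_0$ be a uniformly random complex $n\times r$ isometry, independent of $z$. Let the columns of $\Psi_{t+1}$ be an orthonormal basis of the range of $(I-z\eta A_t)\Psi_t$. If $\Lambda$ is the sum of the $r$ least eigenvalues of $\sum_{t<T}A_t$, then
$$\mathbb E\sum_{t<T}\operatorname{tr}(\Psi_t^\dagger A_t\Psi_t)-\Lambda\le\frac{r(2+\log(n/r))}{\eta}+\frac{r\eta}2\sum_{t<T}\|A_t\|_2^2.$$

*Proof.* Keep $M(w)$, $M$ and $S$ from the proof of Theorem 1. Let the columns of $V$ be orthonormal eigenvectors for the $r$ least eigenvalues, and put $f(w)=\det(V^\dagger M(w)V)$. Let $\Pi$ be the product of the $r$ largest singular values of $M$. Lemma 1, with $\kappa=r\eta^2S/4$, gives
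$$-\eta\Lambda\le r\eta^2S/6+\mathbb E\log\Pi^2.$$
If $U$ contains the corresponding right singular vectors, then
$$\det(\Psi_0^\dagger M^\dagger M\Psi_0)\ge\Pi^2|\det(U^\dagger\Psi_0)|^2.$$
Write $\Psi_0=W(W^\dagger W)^{-1/2}$ with $W$ a standard complex Gaussian matrix. Applying the Bartlett decomposition to $U^\dagger W$ and to $W$ gives
$$-\mathbb E\log|\det(U^\dagger\Psi_0)|^2=\sum_{j=1}^r\sum_{p=j}^{n-r+j-1}\frac1p\le\sum_{j=1}^r\Big(1+\log\frac nj\Big)\le r\Big(2+\log\frac nr\Big).$$
Volumes multiply along the recursion, so
$$\begin{aligned}\log\det(\Psi_0^\dagger M^\dagger M\Psi_0)&=\sum_t\log\det\big(I-\eta\Psi_t^\dagger A_t\Psi_t+|z|^2\eta^2\Psi_t^\dagger A_t^2\Psi_t\big)\\&\le-\eta\sum_t\operatorname{tr}(\Psi_t^\dagger A_t\Psi_t)+r|z|^2\eta^2S.\end{aligned}$$
Combining these inequalities with (2) proves the claim. ∎
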